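# Forward Gradients with or without Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-mode differentiation returns a loss and one directional derivative in a single pass. Gao, Kuang and Wei proved that SGD built on these derivatives approaches stationarity when the gradient is $L$-Lipschitz, at a cost quadratic in the dimension $n$. The optimal cost for that class is known to scale with $nL$. We show that the Lipschitz assumption can be dropped. It suffices that the Laplacian of the objective is at most $\Lambda$ on a sublevel set, even if the Hessian has arbitrarily large eigenvalues of both signs. For initial gap $D$ and gradient variance $\sigma^2$, we reach $\mathbb E\|\nabla f\|^2\le\epsilon^2$ in $O(\Lambda D(\epsilon^2+\sigma^2)/\epsilon^4)$ expected forward passes. This bound contains neither $n$ nor $L$, and it is optimal among dimension-free bounds. A signed forward gradient method that ignores the loss values attains it up to one logarithm.

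## 1 Introduction

The forward gradient of Baydin et al. [1] estimates a gradient from one derivative along a Gaussian direction, so training needs no backward pass. Gao, Kuang and Wei [7] analyzed SGD with this estimator. For an $L$-Lipschitz gradient and a learning rate $\alpha\le 1/(2Ln(n+2))$, their proof gives

$$\min_{k<t}\mathbb E\|\nabla f(\theta_k)\|^2\le \frac{2D}{\alpha t}+2Ln(n+2)\sigma^2\alpha .$$

Their analysis charges every direction with the worst curvature $L$. An isotropic step, however, responds on average to the Laplacian $\Delta f=\operatorname{tr}\nabla^2 f$, in which positive and negative curvatures cancel. We ask whether an upper bound on this one quantity can replace smoothness altogether.

We prove three results. 1. For unmodified forward SGD, the factor $Ln(n+2)$ can be replaced by $\min\{\Lambda+4L,(n+2)L\}$. 2. With a modified update, no Lipschitz constant is needed. This is the main result. 3. The resulting dimension-free complexity is optimal.

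## 2 Related Works

Ghadimi and Lan [8] obtained the rate $O(nLD(\epsilon^2+\sigma^2)/\epsilon^4)$ with Gaussian finite differences. Xia and Yuan [14] recently showed that the product $n\epsilon^{-4}$ is necessary for value queries. An $L$-Lipschitz gradient implies $\Delta f\le nL$, so our main theorem contains this rate as a special case.

The closest works replace $n$ by an effective dimension. Malladi et al. [11] dominate the Hessian throughout a ball by one matrix of small trace, and Zhang et al. [17] use a global dominating matrix. Peng, Tang and Jia [12] study lower bounds under a curvature-trace condition. Yue et al. [15] use the singular values of the Hessian, together with a Lipschitz Hessian for nonquadratic objectives. Each of these settings bounds the largest Hessian eigenvalue, and generalized smoothness [10] bounds it in terms of the gradient. Methods for nonsmooth objectives [9] pay a factor $n$ and reach the weaker Goldstein stationarity. To our knowledge, no earlier query bound for the gradient norm assumes only a one-sided bound on the signed trace.

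Several of our ingredients are borrowed. Choosing the sign of a random direction is standard in direct search [2], and Algorithm 2 is a minibatch $(1,2)$ evolution strategy [3]. Our truncated and weighted energy estimates adapt ideas of Burkholder [5] and of Boccardo and Gallouët [4]. The lower bound follows the reduction to mean estimation in [6], with an adaptive Gaussian posterior calculation as in [16].

## 3 Method and Algorithm

### 3.1 Forward Gradients

We minimize $f=\frac1m\sum_{i=1}^m f_i$ on $\mathbb R^n$, where each $f_i$ is differentiable and $f$ is continuously differentiable.

**Definition 1.** *A forward pass at $(i,\theta,v)$ returns $f_i(\theta)$ and $\nabla f_i(\theta)\cdot v$. Forward SGD is the iteration*

$$\theta_{k+1}=\theta_k-\alpha(\nabla f_{i_k}(\theta_k)\cdot v_k)v_k,$$

*with independent uniform indices $i_k$ and directions $v_k\sim\mathcal N(0,I_n)$.*

Let $D,\Lambda>0$ and $\sigma\ge0$ be known. Our assumptions are:

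- **(A1)** $f^*=\inf f$ is finite and $f(\theta_0)-f^*\le D$.
- **(A2)** $\mathbb E_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma^2$ for every $\theta$.
- **(A3)** $\Delta f\le\Lambda$ on the open set $\{f<f^*+4000D\}$.

Laplacian inequalities are meant in the sense of distributions, so second derivatives need not exist. Conditions (A1) and (A2) are those of [7]. Their remaining assumption implies (A3) with $\Lambda=nL$.

We begin with the algorithm of [7] as it stands.

**Theorem 1.** *Assume (A1) and (A2), that $\nabla f$ is $L$-Lipschitz, and that $\Delta f\le\Lambda$ on $\mathbb R^n$. Put $\kappa=\min\{\Lambda+4L,(n+2)L\}$. For $0<\alpha<2/\kappa$, forward SGD satisfies*

$$\frac1t\sum_{k<t}\mathbb E\|\nabla f(\theta_k)\|^2\le\frac1{2-\alpha\kappa}\left(\frac{2D}{\alpha t}+\alpha\kappa\sigma^2\right).$$

Section 4.2 shows that $L$ cannot be removed for this iteration. Our main theorem removes it by changing the update.

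**Theorem 2.** *Assume only (A1)–(A3), and let $0<\epsilon^2\le\Lambda D$. Each method of Section 3.2 returns a point $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$. For a universal constant $C$, the expected number of forward passes is at most*

$$\text{(a)}\quad C\,\frac{\Lambda D(\epsilon^2+\sigma^2)}{\epsilon^4}\left(1+\log\frac{\Lambda D}{\epsilon^2}\right)$$

*for the method based on Algorithm 1, which reads only directional derivatives, and at most*

$$\text{(b)}\quad C\,\frac{\Lambda D(\epsilon^2+\sigma^2)}{\epsilon^4}$$

*for the method based on Algorithm 2, which also reads loss values.*

The restriction $\epsilon^2\le\Lambda D$ can always be met by enlarging $\Lambda$. In high dimension, bound (b) cannot be improved.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Suppose $C\le\Lambda D/\epsilon^2\le n$. Any randomized algorithm that achieves $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$ on all finite sums satisfying (A1)–(A3) needs at least $c\Lambda D(\epsilon^2+\sigma^2)/\epsilon^4$ expected forward passes on one of them. Indices, points and directions may all be chosen adaptively.*

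Appendices A, B and C prove the three theorems in order.

### 3.2 Optimization without a Lipschitz Constant

Set

$$\epsilon_0=\epsilon/2000,\qquad T=\Lambda D/\epsilon_0^2,\qquad B=\max\{1,\lceil\sigma^2/\epsilon_0^2\rceil\}.$$

A minibatch $I$ consists of $B$ independent uniform indices, and $f_I$ is their average loss. Evaluating $f_I$ or one of its directional derivatives costs $B$ passes. All random draws below are independent.

**Algorithm 1** Signed Forward Gradient

> $\eta\leftarrow10^{-7}/(1+\log T)$, $\;h\leftarrow\eta\epsilon_0/\Lambda$, $\;\gamma\leftarrow\eta^2/T$
>
> Draw $J\in\{1,2,\dots\}$ geometric with mean $1/\gamma$
>
> **for** $k=0,\dots,J-1$ **do**
>
> $\quad$ Draw $v_k\sim\mathcal N(0,I_n)$ and $S_k\sim\operatorname{Exp}(1)$, and set $\zeta_k\leftarrow1$
>
> $\quad$ If $k\ge1$, then with probability $\eta$: draw $I$, and set $\zeta_k\leftarrow-1$ if $\nabla f_I(\theta_k)\cdot v_k<0$
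>
> $\quad\theta_{k+1}\leftarrow\theta_k-h\sqrt{S_k}\,\zeta_kv_k$
>
> **return** $\theta_J$

An iteration that draws a minibatch moves against the forward gradient. The other iterations add noise and use no passes.

**Algorithm 2** Comparison of Two Forward Passes

> $h\leftarrow\epsilon_0/\Lambda$; draw $J$ uniformly from $\{0,\dots,\lceil T\rceil-1\}$
>
> **for** $k=0,\dots,J-1$ **do**
>
> $\quad$ Draw $I$ and $v_k,v_k'\sim\mathcal N(0,I_n)$
>
> $\quad\theta_{k+1}\leftarrow$ whichever of $\theta_k+hv_k$ and $\theta_k+hv_k'$ has smaller $f_I$
>
> **return** $\theta_J+h\sqrt\tau\,v$, with $\tau\sim\operatorname{Unif}[0,1]$ and $v\sim\mathcal N(0,I_n)$

**Acceptance test.** Both methods end in the same way. Given a returned point $\theta$, draw a fresh minibatch $I$ and two standard Gaussian directions $v,v'$. Accept $\theta$ as $\hat\theta$ if

$$(\nabla f_I(\theta)\cdot v)^2+(\nabla f_I(\theta)\cdot v')^2\le8(280\epsilon_0)^2 .$$

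Otherwise, rerun the algorithm from $\theta_0$.

### 3.3 Idea of the Analysis

Without smoothness, the gradient at a given point may say nothing about the loss one step away. Our substitute for the descent lemma is that a soft minimum of $f(\cdot)$ and $f(\cdot+y)$ inherits the Laplacian bound. It also gains a negative term proportional to $\|\nabla f(\cdot+y)-\nabla f(\cdot)\|^2$. Since the soft minimum is bounded below, this term cannot stay large along a trajectory that is close to Brownian motion. The gradient therefore varies slowly on average along the trajectory, which is enough for descent.

## 4 Examples

### 4.1 A Smooth Objective with a Small Laplacian

Let $f(\theta)=-\log\sum_j\exp(-\sqrt{1+\theta_j^2})$. Its Hessian is a nonnegative diagonal matrix of trace at most one, minus a covariance matrix of trace at most one. We may thus take $L=\Lambda=1$, and Theorem 1 holds with $\kappa\le5$ in every dimension.

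In contrast, $\partial_j^2f\to1$ when $\theta_j=0$ and the other coordinates tend to infinity. Every matrix that dominates the Hessian globally therefore has trace at least $n$.

### 4.2 Failure of Unmodified Forward SGD

For $n\ge3$, the function $b(x)=(1+\|x\|^2)^{-(n-2)/2}$ satisfies $0<b\le1$ and $\Delta b\le0$. Take $m=1$, $\theta_0=0$, a unit vector $p$, and

$$f(\theta)=\frac{\Lambda}{2n}\|\theta\|^2+D\,b(\theta/\rho-p).$$

Assumptions (A1)–(A3) hold for every $\rho>0$, so Theorem 2 applies uniformly in $\rho$. Yet the Hessian has eigenvalues of both signs and of order $\rho^{-2}$.

Now run forward SGD with fixed $\alpha$ and $t$. The vector $\rho\nabla f(0)$ is nonzero and independent of $\rho$, and the same holds almost surely for $\rho\theta_1$. Since $\nabla b$ vanishes at infinity, the later values $\rho\theta_k$ converge as $\rho\to0$ to the linear recursion with matrices $I_n-\alpha(\Lambda/n)v_kv_k^\top$. These matrices are almost surely invertible, so every limit is nonzero. By Fatou's lemma, $\min_{k<t}\mathbb E\|\nabla f(\theta_k)\|^2\to\infty$.

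## 5 Conclusions

An upper bound on the Laplacian over a sublevel set is enough to find stationary points with forward passes. The dimension-free complexity under this assumption is $\Theta(\Lambda D(\epsilon^2+\sigma^2)/\epsilon^4)$. We do not know whether the logarithm in Theorem 2(a) is necessary when loss values are discarded. We have not optimized the numerical constants, and we make no empirical claims.

## References

[1] A. G. Baydin, B. A. Pearlmutter, D. Syme, F. Wood, and P. Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.

[2] E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 2020.

[3] H.-G. Beyer and H.-P. Schwefel. Evolution strategies: a comprehensive introduction. *Natural Computing*, 2002.

[4] L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, 1989.

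[5] D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 1966.

[6] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

[7] X. Gao, Y. Kuang, and H. Wei. Gradients with or without backpropagation. CSC413 course project, University of Toronto, 2022.

[8] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[9] G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[10] H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

[11] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

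[12] Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[13] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

[14] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[15] P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

[16] H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

[17] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, and N. He. DPZero: private fine-tuning of language models without backpropagation. *ICML*, 2024.

## A Appendix (Convergence of Unmodified Forward SGD)

*Proof of Theorem 1.* Put $\Lambda_\perp=\min\{\Lambda+L,(n-1)L\}$, so that $\kappa=3L+\Lambda_\perp$. Any mollification of $f$ has Hessian eigenvalues in $[-L,L]$ and Hessian trace at most $\Lambda$. Its Laplacian within any hyperplane is therefore at most $\Lambda_\perp$.

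Let $z$ be standard Gaussian in a hyperplane through the origin. The heat equation in that hyperplane gives

$$\mathbb E f(y+rz)\le f(y)+\Lambda_\perp r^2/2 \tag{1}$$

for the mollified function. Symmetric mollifications converge uniformly to $f$ because $\nabla f$ is Lipschitz, so (1) holds for $f$ too.

Condition on $\theta_k$ and on $g=\nabla f_{i_k}(\theta_k)$, and suppose $g\neq0$. Write $v_k=s\,g/\|g\|+z$, where $s\sim\mathcal N(0,1)$ and $z$ is an independent standard Gaussian in $g^\perp$. Then

$$\theta_{k+1}=\theta_k-\alpha s^2g-\alpha s\|g\|z .$$

Apply (1), and then the Lipschitz bound along $g$:

$$\mathbb E_zf(\theta_{k+1})\le f(\theta_k)-\alpha s^2\nabla f(\theta_k)\cdot g+\tfrac12\alpha^2\|g\|^2(Ls^4+\Lambda_\perp s^2).$$

This is trivially true when $g=0$. We have $\mathbb Es^2=1$, $\mathbb Es^4=3$ and $\mathbb E_{i_k}\|g\|^2\le\|\nabla f(\theta_k)\|^2+\sigma^2$. Hence

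$$\mathbb Ef(\theta_{k+1})\le\mathbb Ef(\theta_k)-\alpha\left(1-\frac{\alpha\kappa}2\right)\mathbb E\|\nabla f(\theta_k)\|^2+\frac{\alpha^2\kappa\sigma^2}2 .$$

Summing over $k<t$ and using (A1) proves the theorem. □

## B Appendix (Convergence without a Lipschitz Constant)

Throughout, $Z\sim\mathcal N(0,I_n)$, $W$ is standard Brownian motion, and $P_tw(x)=\mathbb Ew(x+W_t)$. We use the Gaussian Poincaré inequality and its $L^1$ form [13]. For locally Lipschitz $g$ with $g(Z)$ integrable, they state that

$$\operatorname{Var}g(Z)\le\mathbb E\|\nabla g(Z)\|^2,\qquad \mathbb E|g(Z)-\mathbb Eg(Z)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla g(Z)\|. \tag{2}$$

By (A2) and the choice of $B$, every $\theta$ satisfies

$$\mathbb E\|\nabla f_I(\theta)-\nabla f(\theta)\|^2\le\epsilon_0^2. \tag{3}$$

### B.1 Truncation and an Energy Inequality

For Algorithm 2 set $\eta=1$, so that $h=\eta\epsilon_0/\Lambda$ in both algorithms. With $M=2000D$, define

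$$\chi(y)=\frac M3\left[1-(1-y/M)_+^3\right],\qquad U(x)=\frac{\chi(f(\theta_0+hx)-f^*)}{\epsilon_0h}.$$

On $[0,\infty)$, the function $\chi$ is $C^2$ and concave, with $0\le\chi'\le1$ and $\chi(y)\le y$.

We claim that $\Delta\chi(f-f^*)\le\Lambda$ on all of $\mathbb R^n$. On $\{f-f^*<2M\}$, this follows by mollifying $f$ locally, applying the chain rule and (A3), and passing to the limit. On $\{f-f^*>M\}$, the function is constant. These two open sets cover $\mathbb R^n$, which proves the claim.

Since $D/(\epsilon_0h)=T/\eta$, the function $U\in C^1$ satisfies

$$\Delta U\le\eta,\qquad U(0)\le T/\eta,\qquad 0\le U\le2000T/\eta. \tag{4}$$

Also $\nabla U=\chi'\nabla f/\epsilon_0$, and $\chi\le M/6$ implies $\chi'\ge1/2$. Therefore

$$U(x)\le300T/\eta\quad\Longrightarrow\quad\|\nabla f(\theta_0+hx)\|\le2\epsilon_0\|\nabla U(x)\|. \tag{5}$$

We write $x_k=(\theta_k-\theta_0)/h$. For the analysis, both iterations are continued beyond step $J$.

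**Lemma 1.** *Let $u_1,\dots,u_r\in C^1(\mathbb R^n)$ take values in $[0,H]$ and satisfy $\Delta u_j\le\eta$. Let $\Psi$ be $C^2$ and concave on $[0,H]^r$, with $\partial_j\Psi\ge0$ and $\sum_j\partial_j\Psi\le A$. Put*

$$w=\Psi(u_1,\dots,u_r),\qquad q=-\sum_{j,l}\partial_{jl}\Psi(u_1,\dots,u_r)\,\nabla u_j\cdot\nabla u_l\ge0 .$$

*Then $P_tw+\frac12\int_0^tP_sq\,ds\le w+A\eta t/2$.*

*Proof.* Mollify the $u_j$. This preserves their range and Laplacian bounds, and the mollifications converge in $C^1$ on compact sets. For the mollified functions, the chain rule gives $\Delta w\le A\eta-q$. Apply Itô's formula up to the minimum of $t$ and the exit time from a ball, and take expectations. Remove the mollification by uniform convergence on the ball. Finally let the radius grow, using bounded convergence for $w$ and monotone convergence for $q$. □

In particular, $P_tU\le U+\eta t/2$.

### B.2 Analysis of Algorithm 1

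**Lemma 2.** *With probability at least $1/2$, Algorithm 1 returns a point with $\|\nabla f\|\le88\epsilon_0$.*

*Proof.* Let $Y=\sqrt S\,Z$, where $S\sim\operatorname{Exp}(1)$ and $Z$ are independent of each other and of the run. Define $Rw(x)=\mathbb Ew(x+Y)$. Sums of independent exponentials have Gamma densities, so

$$\mathbb E[S\,w(x+Y)]=R^2w(x),\qquad\mathbb E[S^2w(x+Y)]=2R^3w(x). \tag{6}$$

Write $\langle w\rangle=\mathbb Ew(x_J)$, and set

$$G=\langle\|\nabla U\|\rangle,\qquad V=\mathbb E\left[\sqrt S\,\|\nabla U(x_J+Y)-\nabla U(x_J)\|\right].$$

We will show that $G$ is finite, that $G\le5+2V$, and that $V\le(1+G)/4$.

**Step 1: the transition kernel.** At a point $x$, let $\omega$ be the unit vector along $\nabla f_I(\theta_0+hx)$, with $\omega=0$ if this gradient vanishes. The first step of the algorithm has kernel $R$. Every later step has kernel $Q=R+\Gamma$, where

$$\Gamma w(x)=-\eta\,\mathbb E[\operatorname{sign}(\omega\cdot Z)\,w(x+Y)],\qquad\operatorname{sign}0=0 .$$

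On nonnegative functions, $(1-\eta)R\le Q\le2R$. Since $J$ is geometric, every $w\ge0$ satisfies

$$\langle w\rangle=\gamma Rw(0)+(1-\gamma)\langle Qw\rangle. \tag{7}$$

As $\eta,\gamma\le1/4$, it follows that

$$\langle Rw\rangle\le2\langle w\rangle\qquad(w\ge0). \tag{8}$$

Let $\varphi$ be the standard normal density, and put $\mu(s)=\varphi(s)^{-1}\int_{|s|}^\infty\varphi$. Then

$$0<\mu\le\sqrt{\pi/2},\qquad\int\mu\varphi=\sqrt{2/\pi},\qquad(\mu\varphi)'(s)=-\operatorname{sign}(s)\varphi(s)\quad(s\ne0).$$

For bounded $w\in C^1$, integration by parts along $\omega$ gives

$$\Gamma w(x)=-\eta\,\mathbb E\left[\sqrt S\,\mu(\omega\cdot Z)\,\omega\cdot\nabla w(x+Y)\right] \tag{9}$$

wherever $(R+R^2)\|\nabla w\|$ is finite. Since $\sqrt S\le(1+S)/2$, we have at every point

$$|\Gamma w|\le\eta(R+R^2)\|\nabla w\|. \tag{10}$$

**Step 2: energy along the trajectory.** Take $w\ge0$, $q$ and $A$ as in Lemma 1. Integrating that lemma against $e^{-t}dt$ gives $Rw+\frac12Rq\le w+A\eta/2$. Substituting into (7) yields

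$$\gamma\langle w\rangle+\tfrac12\left[\gamma Rq(0)+(1-\gamma)\langle Rq\rangle\right]\le\gamma w(0)+A\eta/2+\langle|\Gamma w|\rangle .$$

By (7) and $Q\le2R$, the bracket is at least $\langle q\rangle/2$. Hence

$$\tfrac14\langle q\rangle\le\gamma w(0)+A\eta/2+\langle|\Gamma w|\rangle. \tag{11}$$

For $w=1-e^{-U}$ we have $q=e^{-U}\|\nabla U\|^2$ and $|\Gamma w|\le1$. Because $U$ is bounded, (11) shows that $G<\infty$.

**Step 3: descent.** Let $\delta=U+\eta/2-RU\ge0$. By (4), $\gamma U(0)\le\eta$. Applying (7) to $U$ gives

$$\gamma\langle U\rangle+(1-\gamma)\langle\delta\rangle\le\tfrac32\eta+(1-\gamma)\langle\Gamma U\rangle .$$

By (8) and (10), $\langle|\Gamma U|\rangle\le6\eta G$. Consequently,

$$-\langle\Gamma U\rangle\le2\eta,\qquad\max\{\gamma\langle U\rangle,\langle\delta\rangle\}\le2\eta+6\eta G. \tag{12}$$

The triangle inequality gives $\omega\cdot\nabla f\ge\|\nabla f\|-2\|\nabla f_I-\nabla f\|$. By (3) and $0\le\chi'\le1$, this implies $\mathbb E_I[\omega\cdot\nabla U(x)]\ge\|\nabla U(x)\|-2$. For a unit vector $\omega$, we also have $\mathbb E[\sqrt S\mu(\omega\cdot Z)]=1/\sqrt2$.

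In (9) with $w=U$, add and subtract $\nabla U(x)$. This gives

$$-\langle\Gamma U\rangle\ge\eta\left[\frac{G-2}{\sqrt2}-\sqrt{\pi/2}\;V\right].$$

Combining with (12), we obtain

$$G\le5+2V. \tag{13}$$

**Step 4: weighted differences of gradients.** Put $\ell=\log(1+2000T/\eta)$. Define $\psi$ by

$$\psi(0)=\psi'(0)=0,\qquad\psi''(s)=\frac1{\ell(1+|s|)} .$$

Then $|\psi'(s)|\le1$ for $|s|\le2000T/\eta$. For a fixed shift $y$, let

$$d_y=U(\cdot+y)-U,\qquad w_y=U+U(\cdot+y)-\psi(d_y).$$

Lemma 1 applies to $w_y$ with $A=2$ and $q=\psi''(d_y)\|\nabla d_y\|^2$. Moreover,

$$0\le w_y\le U+U(\cdot+y),\qquad\|\nabla w_y\|\le2\|\nabla U\|+2\|\nabla U(\cdot+y)\|.$$

Average over $y$ distributed as $Y$. First, $\gamma\,\mathbb Ew_Y(0)\le\gamma(2U(0)+\eta/2)\le3\eta$. Second, by (10) and (8),

$$\mathbb E_Y\langle|\Gamma w_Y|\rangle\le2\eta\left\langle(R+2R^2+R^3)\|\nabla U\|\right\rangle\le36\eta G .$$

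Thus (11) gives

$$\mathbb E\,\frac{\|\nabla d_Y(x_J)\|^2}{1+|d_Y(x_J)|}\le144\,\ell\eta(1+G). \tag{14}$$

**Step 5: the size of the weight.** Decompose

$$d_Y(x)=[U(x+Y)-P_SU(x)]+[P_SU(x)-U(x)].$$

For the first bracket, apply (2) conditionally on $S$. Then (6) and $S^{3/2}\le(S+S^2)/2$ give

$$\mathbb E\left[S\,|U(x+Y)-P_SU(x)|\right]\le(R^2+2R^3)\|\nabla U\|(x).$$

For the second, $P_SU\le U+\eta S/2$ implies $|P_SU-U|\le U-P_SU+\eta S$. Hence

$$\mathbb E\left[S\,|P_SU-U|\right]\le U-R^2U+2\eta=\delta+R\delta+\eta .$$

Using (8), (12) and $\eta\le1/4$, we find

$$\mathbb E\left[S(1+|d_Y(x_J)|)\right]\le1+20G+3(2\eta+6\eta G)+\eta\le25(1+G). \tag{15}$$

**Step 6: conclusion.** By Cauchy–Schwarz, (14) and (15) imply $V\le60\sqrt{\ell\eta}\,(1+G)$. The choice of $\eta$ ensures that

$$\ell\eta\le\eta\log2001+\eta\log T+\eta\log(1/\eta)<240^{-2}.$$

So $V\le(1+G)/4$. Since $G$ is finite, (13) gives $G\le11$. Then (12) gives $\langle U\rangle\le68\eta/\gamma=68T/\eta$.

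By Markov's inequality, $\|\nabla U(x_J)\|\le44$ and $U(x_J)\le272T/\eta$ hold together with probability at least $1/2$. The lemma follows from (5). □

### B.3 Analysis of Algorithm 2

**Lemma 3.** *With probability at least $1/2$, Algorithm 2 returns a point with $\|\nabla f\|\le280\epsilon_0$.*

*Proof.* Recall that $\eta=1$. With $Z'$ an independent copy of $Z$, define

$$\beta(x)=U(x)+1-\mathbb E\min\{U(x+Z),U(x+Z')\}.$$

We first show that, for $\tau\sim\operatorname{Unif}[0,1]$ and every $r>0$,

$$\mathbb P(\|\nabla U(x+W_\tau)\|>r)\le10\beta(x)/r. \tag{16}$$

Fix $x$. Let $X_t=U(x+W_t)-U(x)$, let $X_1'$ be an independent copy of $X_1$, and write $y_-=\max\{-y,0\}$. Then

$$\beta-\tfrac12=\left(\tfrac12-\mathbb EX_1\right)+\tfrac12\mathbb E|X_1-X_1'| .$$

The first term on the right is nonnegative by Lemma 1, so it is at least $(\mathbb EX_1)_-$. The second is at least $\mathbb E(X_1-\mathbb EX_1)_-$ by Jensen's inequality. Hence $\mathbb E(X_1)_-\le\beta-\frac12$.

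For $t\le1$, the Markov property and Lemma 1 give $\mathbb E[X_1\mid W_t]\le X_t+(1-t)/2$. It follows that $\mathbb E(X_t)_-\le\beta-t/2$. Since $\mathbb EX_t\le t/2$,

$$\mathbb E|X_t|=\mathbb EX_t+2\mathbb E(X_t)_-\le2\beta. \tag{17}$$

For $\lambda>0$, let $\Psi(y)=\frac12(y-\sqrt{\lambda^2+y^2})$. This function is concave with $0\le\Psi'\le1$, so $\Psi(y)-\Psi(0)\ge-y_-$. It also satisfies $-\Psi''\ge1/(6\lambda)$ on $[-\lambda,\lambda]$. Lemma 1, applied to $\Psi(U-U(x))$ at time one, gives

$$\mathbb E\left[\|\nabla U(x+W_\tau)\|^2\mathbf 1_{\{|X_\tau|\le\lambda\}}\right]\le12\lambda\left(\mathbb E(X_1)_-+\tfrac12\right)\le12\lambda\beta. \tag{18}$$

By (17), (18) and Markov's inequality, the probability in (16) is at most $2\beta/\lambda+12\lambda\beta/r^2$. Taking $\lambda=r/2$ proves (16).

Next consider one iteration, with candidates $\theta'$ and $\theta''$. The comparison error is

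$$\xi=(f_I-f)(\theta')-(f_I-f)(\theta'').$$

By (A2), each $f_i-f$ is $\sigma\sqrt m$-Lipschitz, so (2) applies. Together with (3), it gives $\mathbb E\xi^2\le2h^2\epsilon_0^2$.

The value of $f$ at the selected candidate exceeds the smaller of the two values by at most $|\xi|$. Since $\chi$ is nondecreasing and $1$-Lipschitz,

$$\mathbb EU(x_{k+1})\le\mathbb EU(x_k)+1+\sqrt2-\mathbb E\beta(x_k).$$

Summing over $k<\lceil T\rceil$ and using $U(0)\le T$ gives $\mathbb E\beta(x_J)\le3.5$. Because $\beta\ge0$ and $J\le T$, the same recursion gives

$$\mathbb EU(x_J+W_\tau)\le T+2.5T+\tfrac12\le4T .$$

By (16) and Markov's inequality, $\|\nabla U\|\le140$ and $U\le16T$ both hold at $x_J+W_\tau$ with probability at least $1/2$. The lemma follows from (5). □

### B.4 The Acceptance Test

*Proof of Theorem 2.* Put $a=280\epsilon_0$. Let $\theta$ be the result of one run, let $g=\nabla f_I(\theta)$ be the minibatch gradient in the test, and let $\mathcal A$ be the event of acceptance. Given $\theta$ and $g$, the test statistic is $\|g\|^2$ times a chi-squared variable with two degrees of freedom.

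If $\|\nabla f(\theta)\|\le a$, then by (3) the statistic has mean at most $4a^2$ given $\theta$. The test then accepts with probability at least $1/2$. Lemmas 2 and 3 therefore give $\mathbb P(\mathcal A)\ge1/4$ for either algorithm.

The chi-squared density with two degrees of freedom is at most $1/2$, so $\|g\|^2\,\mathbb P(\mathcal A\mid\theta,g)\le4a^2$. Using (3) again,

$$\mathbb E\left[\|\nabla f(\theta)\|^2\mathbf 1_{\mathcal A}\right]\le8a^2+2\epsilon_0^2\le10a^2 .$$

The final output has the law of $\theta$ conditioned on $\mathcal A$. Thus $\mathbb E\|\nabla f(\hat\theta)\|^2\le40a^2\le\epsilon^2$.

One run of Algorithm 1 uses at most $\eta B/\gamma=BT/\eta$ passes in expectation. One run of Algorithm 2 uses at most $2BT$, and each test uses $2B$. The expected number of runs is at most four, so Wald's identity gives bounds (a) and (b). □

## C Appendix (Proof of the Lower Bound)

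*Proof of Theorem 3.* Take $C=125000$ and $\theta_0=0$. Set

$$d=\left\lfloor\frac{\Lambda D}{125000\,\epsilon^2}\right\rfloor,\qquad a=100\epsilon,\qquad\nu^2=\frac{\sigma^2}{2a^2}.$$

Then $1\le d\le n$. Let $\Pi$ project onto the first $d$ coordinates. Draw $w,z_1,\dots,z_m$ independently from $\mathcal N(0,I_d/d)$, and define

$$f_i(\theta)=\frac\Lambda{2d}\|\Pi\theta\|^2-a(w+\nu z_i)\cdot\Pi\theta .$$

Let $\bar z$ be the average of the $z_i$. For sufficiently large $m$, the following hold together with probability at least $0.9$:

$$\|w\|\le4,\qquad\nu\|\bar z\|\le0.01,\qquad\frac1m\sum_i\|z_i\|^2\le2 .$$

On this event, the gap is at most $25a^2d/(2\Lambda)\le D$, the variance is at most $2a^2\nu^2=\sigma^2$, and $\Delta f=\Lambda$. So (A1)–(A3) hold.

Suppose the algorithm uses at most $N$ expected passes on every admissible instance. If it attempts more than $8N$ passes, stop it and output zero. On an admissible instance, the stopped algorithm achieves $\|\nabla f(\hat\theta)\|\le3\epsilon$ with probability at least $1-\frac18-\frac19$. The estimate $\hat w=\Lambda\Pi\hat\theta/(ad)$ therefore satisfies

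$$\mathbb P(\|\hat w-w\|\le0.04)>1/2. \tag{19}$$

Now condition on the algorithm's own randomness. Each pass reveals two linear measurements of one vector $w+\nu z_i$. Orthonormalize each measurement direction against the earlier directions used for the same $i$, and discard redundant measurements. A remaining measurement has the form $u\cdot w+\nu\,u\cdot z_i$, where the unit vector $u$ is determined by the past. Given $w$ and the past, $u\cdot z_i\sim\mathcal N(0,1/d)$.

The posterior of $w$ is thus Gaussian. Its covariance starts at $I_d/d$ and is updated by

$$\Sigma\leftarrow\Sigma-\frac{\Sigma uu^\top\Sigma}{u^\top\Sigma u+\nu^2/d},$$

with no change if the denominator is zero. Since $\Sigma\preceq I_d/d$, we have $\|\Sigma u\|^2\le u^\top\Sigma u/d$ and $u^\top\Sigma u\le1/d$. Each measurement therefore lowers the trace by at most $1/(d(1+\nu^2))$.

There are at most $16N$ measurements. If $N\le d(1+\nu^2)/32$, the final covariance has $\operatorname{tr}\Sigma\ge1/2$. For a Gaussian vector $X$ with this covariance and any mean,

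$$\mathbb P(\|X\|\le0.04)\le e^{0.16}\,\mathbb Ee^{-99\|X\|^2}\le\frac{e^{0.16}}{\sqrt{\det(I_d+198\Sigma)}}\le\frac{e^{0.16}}{\sqrt{1+198\operatorname{tr}\Sigma}}<\frac18 .$$

Applied to $w-\hat w$ given the transcript, this contradicts (19). Hence

$$N>\frac{d(1+\nu^2)}{32}\ge c\,\frac{\Lambda D(\epsilon^2+\sigma^2)}{\epsilon^4}$$

for a universal constant $c>0$. □
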